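# The worst-case number of subproblems of the box-coverage algorithm BAMOP

Claude

*Autonomous unpublished manuscript*

**Abstract** The algorithm BAMOP of Eichfelder and Warnow encloses the nondominated set of a multi-objective optimization problem up to a width ε. For a fixed number of objectives and an initial box of unit size, it needs O(log(1/ε)) iterations. Its authors asked how many subproblems it solves. We show that, in exact arithmetic and for every fixed number m ≥ 3 of objectives, the worst case is a tower of exponentials of height Θ(log(1/ε)). The lower bound uses nonconvex problems that depend on ε, and it holds for every order of the loops. For two objectives, the number is at most quasi-polynomial. We also construct linear problems with a growing number m of objectives and encoding length polynomial in m for which the first three iterations solve doubly exponentially many subproblems. An additional test reduces the number to O(ε^(−m)) for fixed m and preserves the logarithmic number of iterations.

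**Keywords** Multi-objective optimization · Enclosure · Box-coverage · Local upper bounds · Worst-case complexity

**Mathematics Subject Classification** 90C29 · 90C26 · 90C60

## 1 Introduction

A multi-objective optimization problem typically has infinitely many nondominated points, so numerical methods return a finite description of some approximation. One such description is an enclosure [3], a union of boxes given by finite sets of lower and upper bounds. Its quality is measured by its width. We refer to [10] for the relation of the width to other quality measures.

Methods that work in the criterion space obtain these bounds by solving single-objective subproblems. The number of subproblems is therefore a natural measure of their effort. For discrete tri-objective problems, a number that is linear in the number of nondominated points suffices [1]. The local upper bounds from [6] describe the remaining search region for any number of objectives. In [2] they are used for continuous problems, and a largest current box is selected after every update.

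The algorithm BAMOP from [4] instead runs through all boxes that are too wide. This yields the Halving Theorem [4, Theorem 4.2] and a bound of $\lceil m\log_2(\Delta/\varepsilon)\rceil+1$ iterations, where $\Delta$ is the longest edge of the initial box. The experiments in [4] show that the subproblems account for most of the computation time, and [4, Sect. 6] asks how their number depends on $\varepsilon$. The successor method in [5] is reported to be up to eight times faster on selected instances. We are not aware of an earlier superpolynomial lower bound for BAMOP.

In this paper, we answer the question for the worst case, assuming exact computations. Let $\operatorname{tow}(0)=1$ and $\operatorname{tow}(k+1)=2^{\operatorname{tow}(k)}$. For fixed $m\ge3$, the worst-case number of subproblems is
$$\operatorname{tow}\big(\Theta(\log(\Delta/\varepsilon))\big).$$
Hence, under the assumptions of [4], the iteration bound cannot be complemented by a polynomial, exponential or any other elementary bound on the number of subproblems.

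Our starting point is a feature noted in [4, Sect. 4.3]: a lower bound is still processed after it has been removed from the current list. We show that $K$ such bounds can generate about $2^K$ points, which in turn generate $2^K$ such bounds for the next iteration. The main difficulty is to sustain this process without resolving the rest of the nondominated set. Our instances for this are nonconvex, depend on $\varepsilon$, and contain extremely small numbers. We therefore also give linear instances with short coefficients and a growing number of objectives, in the spirit of Klee and Minty [7].

Section 2 recalls the algorithm. Section 3 contains the upper bounds, including those for two objectives and for a modified algorithm. We prove the tower-type lower bound in Sect. 4 and treat linear problems in Sect. 5.

## 2 Notations and definitions

We write $[m]=\{1,\dots,m\}$ and denote the all-ones vector by $e$. The relations $\le$ and $<$ between vectors hold component-wise. If $y<u$, we say that $y$ is strictly below $u$. We consider
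$$\min f(x)\quad\text{s.t.}\quad x\in S \tag{MOP}$$
with a continuous map $f\colon\mathbb R^n\to\mathbb R^m$, $m\ge2$, and a nonempty compact set $S$. A box $B=[z,Z]$ with $f(S)\subseteq\operatorname{int}(B)$ is given. We set $\Delta=\|Z-z\|_\infty$ and assume $0<\varepsilon<\Delta$.

For a finite set $N\subseteq\operatorname{int}(B)$, the local upper and lower bound sets are characterized as follows, see [6] and [4, Sect. 3]:
$$\begin{aligned}U(N)&=\text{the maximal elements of }\{u\in B\mid \text{no }y\in N\text{ has }y<u\},\\ L(N)&=\text{the minimal elements of }\{l\in B\mid \text{no }y\in N\text{ has }y>l\}.\end{aligned}\tag{2.1}$$
Every element of the first set on the right is $\le$ some $u\in U(N)$, and every element of the second is $\ge$ some $l\in L(N)$.

Updating $U(N)$ with a point $y$ removes the bounds $u>y$. Each new bound is a *child* of a removed bound $u$, obtained by replacing one component $u_i$ by $y_i$. Lower bounds are updated symmetrically.

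BAMOP [4, Algorithm 3] has the parameters $\varepsilon,\tau>0$ and starts with $L=\{z\}$ and $U=\{Z\}$. We call a pair $(l,u)$ *eligible* if $l+\varepsilon e<u$. The algorithm has three nested levels.

* An **iteration** copies $L$ and performs a pass for each $l$ in the copy. The algorithm stops after the first iteration without an eligible pair.
* The **pass** of $l$ copies the current set $U$ and performs a query for each $u$ in the copy for which $(l,u)$ is eligible.
* The **query** $(l,u)$ solves the Pascoletti–Serafini problem [9]
$$\hat t=\min_{y\in f(S)}t(y),\qquad t(y)=\max_{i\in[m]}\frac{y_i-l_i}{u_i-l_i},$$
and sets $\hat y=l+\hat t(u-l)$. A second subproblem yields a nondominated point $\bar y\le\hat y$. If $\hat t>1/2$ and $\bar y\ne\hat y$, only $L$ is updated, with the point $l+\max\{1/2,\hat t-\tau\}(u-l)$. Otherwise both sets are updated with $\bar y$, and we say that the query *finds* $\bar y$.

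In particular,
$$\text{a query finds }y\text{ if }y\text{ is the only minimizer of }t\text{ and either }\hat t\le 1/2\text{ or }y=\hat y. \tag{2.2}$$

We count queries, each of which consists of two subproblems. A *run* is an execution in exact arithmetic with any $\tau>0$, any orders of the loops, and any choices among optimal solutions. By [4, Lemma 4.3], every run has at most
$$\kappa=\lceil m\log_2(\Delta/\varepsilon)\rceil+1$$
iterations.

## 3 Bounding the number of subproblems

We start with a bound that does not depend on $f$ and $S$. It is also used to fix the constants of our construction.

**Lemma 3.1** *There is an integer $c_m$, depending only on $m$, such that every run has at most $\operatorname{tow}(3\kappa+c_m)$ queries.*

*Proof* Let $x-2$ be the number of queries so far. Each component of the lower bounds takes at most $x-1$ values, and the same holds for the upper bounds. Thus $|L|,|U|\le(x-1)^m$. A pass increases $x$ to at most $x+(x-1)^m\le x^m$. Hence an iteration increases it to at most $x^{m^{x^m}}$. This is at most $2^{2^{2^x}}$ once $x$ exceeds a constant depending on $m$. □

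For two objectives, a much better bound holds.

**Proposition 3.2** *Let $m=2$ and $\nu=\lceil\log_2(\Delta/\varepsilon)\rceil$. Then every run has at most $(2\nu+1)2^{9\nu^2+\nu}$ queries.*

*Proof* Let $N$ be the set of update points for $L$. It contains all found points. By (2.1), for any two elements of $U$ there is a found point that is $\ge$ their component-wise minimum. This implies:

(∗) A point that is not strictly below any element of $N$ is strictly below at most one element of $U$.

Suppose that at the beginning of an iteration every $u\in U$ is eligible with at most $k$ elements of $L$. Let $u'\in U$ be eligible with $k'\ge2$ elements at its end. These elements are consecutive in the staircase $L$. Between them lie $k'-1$ maximal points $y$ of $N$, all satisfying $y+\varepsilon e<u'$. By (∗), at any earlier time exactly one $\tilde u\in U$ is strictly above these points, and $\tilde u\ge u'$.

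Since $y<u'$, none of them is a found point. If $y$ was added in this iteration, it therefore stems from a query $(l,\tilde u)$ that updated only $L$. There are at most $k$ such queries.

For every older point $y$, the copy of $L$ contains a bound $l=(l_1,y_2)$ with $l_1<y_1$, and the intervals $[l_1,y_1)$ are disjoint. The pass of $l$ contains the query $(l,\tilde u)$. We distinguish two cases.

If $\hat t>1/2$, then $L$ is updated with a point $\ge(l+u')/2$. As $y$ remains maximal, $u'_1-y_1\le(u'_1-l_1)/2$. These distances lie in $(\varepsilon,\Delta]$, so this case occurs for at most $\nu$ points.

If $\hat t\le1/2$, then $U$ is updated with a point $\le(l+\tilde u)/2$. This reduces one of the two numbers $\tilde u_i-u'_i+\varepsilon\in[\varepsilon,\Delta]$ to at most half its value. Hence this case occurs at most $2\nu$ times.

We obtain $k'\le k+3\nu+1$. Since $\kappa\le2\nu+1$, we can take $k\le9\nu^2$ throughout.

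By (∗), a bound $u$ in an eligible pair exceeds its left neighbor in $U$, or $z$ if there is none, by more than $\varepsilon$ in the first component. So there are at most $2^\nu$ such bounds at the beginning of an iteration. Again by (∗), a query with $u$ or one of its descendants splits at most one bound, and this bound is $u$ or a descendant of $u$. Thus each of the at most $k$ passes concerning $u$ at most doubles the number of these bounds. An iteration therefore has at most $2^{\nu+k}$ queries. □

For arbitrary $m$, an additional test gives a polynomial bound. It adapts the classical grid argument for approximate Pareto sets [8]. Let $h=\varepsilon/4$. For an eligible pair $(l,u)$, round $(l+u)/2$ down to a point $g\in z+h\mathbb Z^m$. Perform the query only if the *current* sets contain $l'\in L$ and $u'\in U$ with
$$l'<g\quad\text{and}\quad g+he<u'. \tag{3.1}$$

**Proposition 3.3** *With the test (3.1), BAMOP computes an enclosure of width at most $\varepsilon$ using at most $(4\Delta/\varepsilon+1)^m$ queries and $\lceil m\log_{4/3}(\Delta/\varepsilon)\rceil+1$ iterations.*

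*Proof* A query updates $U$ with a point $\le(l+u)/2$ or $L$ with a point $\ge(l+u)/2$. Afterwards, (3.1) fails for $g$ permanently. Hence every grid point in $B$ causes at most one query.

Let $(l',u')$ be eligible at the end of an iteration. This iteration considered a pair with $l\le l'$ and $u'\le u$. Whether or not the query was performed, (3.1) now fails for its grid point. So for some $i$,
$$u'_i-l'_i\le (u_i-l_i)/2+h\le\tfrac34(u_i-l_i).$$
After $k$ iterations, every eligible box thus has a volume in $(\varepsilon^m,(3/4)^k\Delta^m]$, which gives the iteration bound. All updates are of the original kind, so the output is an enclosure of width at most $\varepsilon$ as in [4, Lemma 4.4 and Theorem 4.5]. □

## 4 Constructing a worst-case instance

We now return to the unmodified algorithm. Our instance consists of isolated points and small simplices. In each iteration, exactly two lower bounds can reach the unexplored part of the instance, so the algorithm advances by exactly one stage. Meanwhile, many other lower bounds subdivide one of the simplices.

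### 4.1 The instance

Fix $m\ge3$, $r\ge1$ and $0<\varepsilon\le2^{-6r-8}$. Let $T$ be the bound from Lemma 3.1 for $\Delta=1$, and define
$$\lambda=\tfrac78,\quad \gamma=8^{-2r-2},\quad b_j=(j+2)\gamma,\quad \omega=\frac{\varepsilon}{20},\quad \theta=\frac{\varepsilon}{m},\quad \ell_k=\Big(\frac{\theta}{4T}\Big)^k,\quad \delta=\ell_{T+1}.$$
Then $\varepsilon\le\gamma/4$ and $\omega\le\gamma/80$. The initial box is given by $z=0$ and
$$Z=(1,1,1,\tfrac{11}{10}\varepsilon,\dots,\tfrac{11}{10}\varepsilon).$$

We usually write only the first three components of a vector. The remaining ones are $\varepsilon/10$ for isolated points, $11\varepsilon/10$ for upper bounds and corners, and $0$ for lower bounds.

For $0\le j\le r$, the *isolated points* are
$$\begin{aligned}q^j&=(1-\lambda^{3j+2},\ b_j,\ 8^{-2j-1}),\\ s^j&=(1-\lambda^{3j+3},\ b_j,\ 8^{-2j-2}),\\ a^j&=(1-\lambda^{3j+4},\ b_{j-1},\ 8^{-2j}/2).\end{aligned}$$
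The *corners* are $g^{-1}=(1,b_{-1},1)$ and, for $0\le j\le r$,
$$\begin{aligned}c^j&=(q^j_1,\ 1,\ 8^{-2j}),& d^j&=(s^j_1,\ 1,\ 8^{-2j-1}),\\ g^j&=(1,\ b_j,\ 8^{-2j}/2),& v^j&=(a^j_1,\ b_j,\ 8^{-2j}).\end{aligned}$$
In each of the first three components, distinct values that occur here, together with $0$ and $1$, differ by at least $\gamma$. We use this separation throughout.

For a corner $v$, we introduce the coordinates $\xi_i(y)=(v_i-y_i)/w_i$. For the corners $v^j$, we choose $w=(\omega\delta,\omega\delta,\omega,\dots,\omega)$ and $\theta_v=\theta\delta$. For all other corners, we choose $w=\omega e$ and $\theta_v=\theta$. The *cap* of $v$ is the simplex
$$D(v)=\Big\{y\in\mathbb R^m\ \Big|\ \sum_{i=1}^m\xi_i(y)=1,\ \ \xi(y)\ge(\theta_v)^T e\Big\}\subseteq[v-\omega e,v].$$
Let $S$ be the union of all isolated points and all caps, and let $f$ be the identity. Then $S$ is a compact subset of $\operatorname{int}(B)$. In particular, every run has at most $T$ queries.

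**Lemma 4.1** *The corners are pairwise incomparable. The points of $S$ strictly below a corner $v$ are exactly those of $D(v)$.*

*Proof* Along each of the sequences $(c^0,d^0,c^1,\dots)$, $(g^j)$ and $(v^j)$, one component increases and the third decreases. A corner $c^j$ or $d^j$ has a larger second component than all $g^i$ and $v^i$. A corner $g^j$ has a larger first component than all $c^i$, $d^i$ and $v^i$. Finally, every corner other than $v^j$ that is $\ge v^j$ in the first two components has a smaller third component. This proves incomparability.

An isolated point with a smaller first component than $c^j$ has third component at least $c^j_3$. The same holds for $d^j$. For $j\ge0$, the only isolated point with $y_2<b_j$ and $y_3<8^{-2j}$ is $a^j$, and it shares a component with each of $g^j$ and $v^j$. No isolated point has $y_2<b_{-1}$. Thus no isolated point is strictly below a corner.

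For corners $v'\ne v$, there is an index $i\le3$ with $v'_i\ge v_i+\gamma$. Hence no point of $D(v')$ is strictly below $v$. □

We call a lower bound *live* if $l+\varepsilon e<Z$ and an upper bound *live* if $u>\varepsilon e$. Only live bounds occur in queries, and only live bounds have live children. Every $y\in S$ has $y_i\ge\varepsilon/10$ for $i\ge4$. So for $N\subseteq S$, every live $l\in L(N)$ has $l_i=0$ for $i\ge4$, in accordance with our notation.

### 4.2 Solving the subproblems

The isolated points are found from the upper bounds
$$F^k=(1,1,8^{-k})\quad\text{and}\quad G^j=(1,b_j,8^{-2j}).$$

**Lemma 4.2** *Let $(l,u)$ be eligible with $l=(l_1,l_2,l_3)\ge0$.*

1. *Let $u=F^k$ with $0\le k\le2r$, and let $p$ be the isolated point with $p_3=8^{-k-1}$. If $l_3=0$ and $1/8\le(p_1-l_1)/(1-l_1)\le1/2$, then the query finds $p$.*
2. *Let $u=G^j$. If $1-l_1\le2\lambda^{3j+4}$ and $l_2\ge b_{j-2}$, then the query finds $a^j$.*

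*Proof* In the first case, the second, third and remaining quotients in $t(p)$ are at most $b_r$, $1/8$ and $1/11$, respectively. Hence $t(p)=(p_1-l_1)/(1-l_1)\le1/2$. Every other isolated point and every corner with third component less than $8^{-k}$ has first component larger than $p_1$. So every $y\in S\setminus\{p\}$ satisfies $y_1>p_1$ or $y_3\ge8^{-k}-\omega>8^{-k}/2$. Either inequality gives $t(y)>t(p)$.

In the second case, the assumptions give $a^j\le(l+u)/2$, that is, $t(a^j)\le1/2$. Every $y$ with $t(y)\le1/2$ satisfies $y<u-\omega e$. Apart from $a^j$, the points of $S$ with $y_2<b_j-\omega$ are the isolated points with index less than $j$ and the points of $D(g^i)$ and $D(v^i)$ with $i<j$. All of them have $y_3\ge8^{-2j}-\omega$. So $a^j$ is the only minimizer.

Both claims now follow from (2.2). □

We call $u$ *attached* to a corner $v$ if $u=v$, or if $y'\le u\le v$ and $u\ne y'$ for some point $y'\in D(v)$ that has already been found.

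**Lemma 4.3** *Let $(l,u)$ be a query with $u$ attached to $v$. Suppose that all points of $D(v)$ found so far stem from queries of this kind. Then the query finds the point $y\in D(v)$ given by*
$$\xi(y)=\xi(u)+h\pi,\qquad h=1-\sum_i\xi_i(u),\qquad \pi_i=\frac{(u_i-l_i)/w_i}{\sum_k(u_k-l_k)/w_k}. \tag{4.1}$$
*If $v=v^j$, then $\theta\le\pi_1\le1-\theta$ and, with $\zeta=\ell_T/4$,*
$$1-\zeta\le\xi_1(y)+\xi_2(y)\le1. \tag{4.2}$$

*Proof* We have $0<h\le1$ and $w_i<\varepsilon<u_i-l_i\le1$. So (4.1) defines a point of the open segment between $l$ and $u$, and $\pi_i\ge\theta_v$ for all $i$.

We show by induction that $\xi(y)\ge(\theta_v)^ne$ if this is the $n$-th query of the run. This is clear for $u=v$. Otherwise, let $y'\le u$ be an earlier point of $D(v)$. Then
$$h=\sum_k\big(\xi_k(y')-\xi_k(u)\big)\ge\xi_i(y')-\xi_i(u),$$
and hence $\xi_i(y)\ge\theta_v\,\xi_i(y')$. Since $n\le T$, we obtain $y\in D(v)$. By Lemma 4.1, no other point of $S$ is $\le y$. Thus $y=\hat y$ is the only minimizer, and (2.2) applies.

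For $v=v^j$, we have $\pi_1,\pi_2\ge\theta$ and $\pi_i\le\delta/\varepsilon$ for $i\ge3$. The same induction gives $\xi_i(y)\le n\delta/\varepsilon$ for $i\ge3$. As $mT\delta/\varepsilon=\zeta$, this proves (4.2). □

### 4.3 Updating the upper bounds

To follow a run, we mark some of the bounds $F^k$ and $G^j$ as *pending* and some corners as *reached*. Initially, $F^0=Z$ is pending and no corner is reached. The marks change as follows.

| Point found | No longer pending | Newly pending | Newly reached |
|---|---|---|---|
| $q^j$ | $F^{2j}$ | $F^{2j+1}$, $G^j$ | $c^j$ |
| $s^j$ | $F^{2j+1}$ | $F^{2j+2}$ | $d^j$ |
| $a^j$ | $G^j$ | none | $v^j$, $g^j$, and $g^{-1}$ if $j=0$ |

A query $(l,u)$ is *regular* if $u$ is attached to a reached corner, or if $u$ is pending and Lemma 4.2 applies. As long as all queries are regular, $L=L(N)$ and $U=U(N)$ for the set $N$ of found points.

**Lemma 4.4** *Suppose that all queries so far were regular.*

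1. *All pending bounds belong to $U$. Every other live element of $U$ is attached to a reached corner.*
2. *Let $v$ be reached and $p\in[v-\omega e,v]$. If no found point of $D(v)$ is strictly below $p$, then $U$ contains a bound $u\ge p$ attached to $v$. This applies in particular to $p=v-\omega e$.*

*Proof* At any time, the pending bounds are one $F^k$ and some $G^j$ with $2j<k$. They are pairwise incomparable. Moreover, no reached corner is $\le$ a pending bound. Indeed, all reached corners have third component larger than $8^{-k}$, and the corners $\le G^j$ are exactly those that are reached when $a^j$ is found.

We prove the first claim by induction over the queries. By the preceding observation and Lemma 4.1, the only live bounds strictly above a newly found point of $D(v)$ are attached to $v$. Their children are again attached to $v$.

Now suppose that an isolated point is found. By Lemma 4.1, it is not strictly below an attached bound. A comparison of second and third components shows that the only pending bound strictly above it is the one that it replaces in the table. The children in the components $i\ge4$ are not live. The other children are the new entries in the table, with two exceptions:
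$$(1,b_j,8^{-2j-1})\ \text{ for } s^j,\qquad (1,b_{j-1},8^{-2j})\ \text{ for } a^j,\ j\ge1.$$
These are dominated with respect to $\ge$ by $g^j$ and $g^{j-1}$, respectively. By (2.1) and Lemma 4.1, they do not belong to $U$. So every live element of $U$ is pending or attached to a reached corner.

No found point is strictly below a newly pending bound, so this bound is $\le$ some live $u\in U$. It is not $\le$ a corner, because an isolated point is strictly below it. Hence $u$ is pending, and the two bounds coincide.

For the second claim, Lemma 4.1 and (2.1) yield a live $u\in U$ with $u\ge p$. By the separation, $u$ is neither pending nor attached to a corner other than $v$. □

An attached bound remains attached when it is removed from $U$, and a pending bound remains pending until it is queried. Thus this classification also applies to the copy of $U$ used in a pass. We further note:
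$$\text{if }l=(l_1,l_2,l_3)\text{ has }l_i\le v_i-\gamma\text{ for }i\le3,\text{ it is eligible with every bound attached to }v. \tag{4.3}$$

### 4.4 Doubling property and lower bound

**Lemma 4.5** (Doubling Lemma) *Suppose that all queries so far were regular, and let $v=v^j$. Suppose that $k$ passes of lower bounds as in (4.3) were started after $v$ had been reached and are complete. Then $k\le T$, and the set*
$$X=\{0,1\}\cup\{\xi_1(y)\mid y\in N\cap D(v)\}$$
*contains numbers $0=x_0<x_1<\dots<x_{2^k}=1$ with consecutive distances at least $\ell_k$.*

*Proof* Each of these passes contains a query by Lemma 4.4, so $k\le T$. The claim is trivial for $k=0$, and $X$ never loses elements. It therefore suffices to show that the $(k+1)$-st such pass splits each interval $[x_{i-1},x_i]$ into two parts of length at least $\ell_{k+1}$. Note that $\zeta\le\ell_{k+1}$.

At the beginning of this pass, the interval contains consecutive elements $x<x'$ of $X$ with
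$$x'-x\ge\frac{\ell_k}{2T}=\frac{2\ell_{k+1}}{\theta}>\zeta.$$
Define $p$ by $\xi(p)=(x,1-x',0,\dots,0)$. A point $y\in D(v)$ with $y<p$ has $x<\xi_1(y)<x'$, so no such point has been found. By Lemma 4.4, the pass queries an attached bound $u\ge p$.

We have $\xi_i(u)=0$ for $i\ge3$. Since $u\in U$ at the beginning of the pass, every $y\in D(v)$ found before then satisfies
$$\xi_1(y)\le\xi_1(u)\quad\text{or}\quad\xi_2(y)\le\xi_2(u).$$
If $x>0$, apply this to a point with $\xi_1(y)=x$. By (4.2), $\xi_2(y)>1-x'\ge\xi_2(u)$, and hence $\xi_1(u)=x$. If $x'<1$, a point with $\xi_1(y)=x'$ gives $\xi_2(u)\ge1-x'-\zeta$. Both conclusions are trivial in the excluded cases.

Thus $x'-x\le h\le x'-x+\zeta$ in (4.1). The query adds $x''=x+h\pi_1$ to $X$, and
$$\min\{x''-x,\ x'-x''\}\ge\theta(x'-x)-\zeta\ge\ell_{k+1}.\qquad\square$$

We can now prove our main result.

**Theorem 4.6** *Let $m\ge3$, $r\ge1$ and $0<\varepsilon\le2^{-6r-8}$. For the instance from Sect. 4.1, every run of BAMOP has at least $\operatorname{tow}(r)$ queries in its first $r+1$ iterations.*

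*Proof* We show by induction on $j=0,\dots,r$ that the following holds at the beginning of iteration $j+2$.

**(a)** All queries so far were regular. The isolated points found are $q^j$ and those with index less than $j$. No point in the cap of a corner with index at least $j$ has been found. If $j\ge1$, both $D(d^{j-1})$ and $D(g^{j-1})$ contain found points.

**(b)** The set $\Lambda_j=\{l\in L\mid l\le(q^j_1,b_{j-1},q^j_3)\}$ has at least $\operatorname{tow}(j)+1$ elements.

Since $q^0_1=15/64$, the first iteration finds $q^0$ by Lemma 4.2. Afterwards, $\Lambda_0$ contains $(q^0_1,0,0)$ and $(0,0,q^0_3)$. This settles $j=0$. Now assume (a) and (b) for some $j<r$.

*Step 1: location of the lower bounds.* We claim that every live $l\in L$ with $l_3\le8^{-2j}$ satisfies
$$1-l_1\le2\lambda^{3j+5}\quad\text{and}\quad l_2\ge b_{j-2}. \tag{4.4}$$
Since $2\lambda^5>81/80$, this is clear for $j=0$. For $j\ge1$, a found point of $D(d^{j-1})$ exceeds $l$ in all components other than the first. So (2.1) gives
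$$1-l_1\le\lambda^{3j}+\omega\le\tfrac{81}{80}\lambda^{3j}.$$
In the same way, a found point of $D(g^{j-1})$ gives $l_2\ge b_{j-1}-\omega$.

*Step 2: exactly two live lower bounds have $l_3<q^j_3$.* All found points have third component at least $q^j_3$, so such a bound has $l_3=0$.

Let $\alpha$ be the largest first component of a found point in the caps $D(c^i)$ and $D(d^i)$. Let $\beta$ be the largest second component of a found point in the caps $D(g^i)$. Empty maxima are $0$. By (a), $\alpha<q^j_1$ and $\beta\le b_{j-1}$. The former points have $y_2>1-\varepsilon$, and the latter have $y_1>1-\varepsilon$. All remaining found points are $\le q^j$ in the first two components.

Hence a live vector $(l_1,l_2,0)\in B$ has no found point strictly above it if and only if
$$l_1\ge\alpha,\qquad l_2\ge\beta,\qquad\text{and}\qquad (l_1\ge q^j_1\ \text{ or }\ l_2\ge b_j).$$
By (2.1), the bounds in question are exactly $(q^j_1,\beta,0)$ and $(\alpha,b_j,0)$. We call them the *leading* bounds. This step used only (a).

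*Step 3: the course of the iteration.* Initially, $F^{2j+1}$ and $G^j$ are pending. Only the leading bounds can be eligible with an upper bound whose third component is at most $q^j_3$. They satisfy $\lambda^{3j+2}\le1-l_1\le2\lambda^{3j+5}$, so the condition of Lemma 4.2(1) holds for both $p=s^j$ and $p=q^{j+1}$.

Whichever leading bound is processed first therefore finds $s^j$ from $F^{2j+1}$. The other one finds $q^{j+1}$ from $F^{2j+2}$. By Lemma 4.4 and (4.3), it also finds a point of $D(d^j)$. The bounds $F^{2j+3}$, $G^{j+1}$ and $c^{j+1}$ arise only after this second pass has copied $U$. So they are not queried in this iteration.

A query with $G^j$ is regular by (4.4), and all other queries use attached bounds. Thus all queries of the iteration are regular.

Every $l\in\Lambda_j$ is eligible with $G^j$ and satisfies (4.3) for both $g^j$ and $v^j$. Hence $a^j$ is found no later than in the first pass of an element of $\Lambda_j$. The other
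$$K=|\Lambda_j|-1\ge\operatorname{tow}(j)\ge1$$
passes of elements of $\Lambda_j$ start after $g^j$ and $v^j$ have been reached. In particular, a point of $D(g^j)$ is found. This proves (a) for $j+1$. Moreover, Lemma 4.5 yields numbers $x_0,\dots,x_{2^K}$ with consecutive distances at least $\ell_K\ge4\zeta$.

*Step 4: counting the new lower bounds.* We consider the end of the iteration and use the coordinates $\xi$ of $v^j$. For $k\in[2^K]$, let $\bar x_k=(x_{k-1}+x_k)/2$ and define $p^k\in B$ by
$$\xi_1(p^k)=\bar x_k,\qquad \xi_2(p^k)=1-\bar x_k-\zeta,\qquad p^k_3=q^{j+1}_3,\qquad p^k_i=0\ \ (i\ge4).$$
Then $a^j_1-\omega\delta<p^k_1<a^j_1$ and $b_j-\omega\delta<p^k_2<b_j$. No found point $y$ is strictly above $p^k$:

* For $y\in D(v^j)$, this follows from (4.2).
* For $y\in D(g^j)$, we have $y_2\le b_j-\omega\theta^T<b_j-\omega\delta$.
* For $y=q^{j+1}$, the third components are equal.
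* Every other found point has $y_1\le s^j_1$ or $y_2\le b_{j-1}$.

By (2.1), there are bounds $l^k\in L$ with $l^k\le p^k$. They belong to $\Lambda_{j+1}$.

Suppose that $l^k=l^{k'}$ with $k<k'$. Take a found point $y\in D(v^j)$ with $\xi_1(y)=x_k$. Then $\xi_1(y)<\bar x_{k'}$ and $\xi_2(y)\le1-x_k<1-\bar x_k-\zeta$. So $y_1>p^{k'}_1$ and $y_2>p^k_2$. As $y$ also exceeds $p^k$ in the remaining components, $y>l^k$. This contradicts (2.1), so the bounds $l^k$ are distinct.

Finally, $l^k_3=q^{j+1}_3$, since otherwise $q^{j+1}>l^k$. By Step 2 for $j+1$, the set $\Lambda_{j+1}$ also contains a leading bound, whose third component is $0$. Hence $|\Lambda_{j+1}|\ge2^K+1$, which proves (b) for $j+1$.

For $j=r-1$, Step 3 shows that at least $\operatorname{tow}(r)-1$ points of $D(v^{r-1})$ are found by the end of iteration $r+1$. Together with the first query, this proves the theorem. □

Combining Theorem 4.6 with Lemma 3.1 determines the height of the tower up to a constant factor.

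**Corollary 4.7** *Fix $m\ge3$. Let $Q_m(\varepsilon)$ be the largest number of queries in a run of BAMOP over all problems (MOP) and initial boxes with $\Delta=1$. For $\varepsilon\le2^{-18}$,*
$$\operatorname{tow}\big(\lfloor\tfrac16\log_2(1/\varepsilon)\rfloor-2\big)\le Q_m(\varepsilon)\le\operatorname{tow}\big(3\lceil m\log_2(1/\varepsilon)\rceil+c_m+3\big).$$

The instance itself has a very small enclosure. Take the corners as upper bounds, and take the isolated points and the points $v-\omega e$ as lower bounds. By Lemma 4.1, these $O(r)$ bounds define an enclosure of width at most $\varepsilon/20$.

## 5 Results for linear problems

In [4], BAMOP is recommended mainly for smooth convex problems. We now show that it can be extremely slow even for linear problems with short coefficients, provided that $m$ grows. The following lemma takes the place of the Doubling Lemma.

**Lemma 5.1** *Let $l^*,p\in B$ with $l^*+\varepsilon e<p$, and let $0<\rho<1$. For $u\ge p$, define*
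$$\Phi(u)=\sum_{i=1}^m\ln\frac{u_i-l^*_i}{p_i-l^*_i}.$$
*Let $M$ be the maximum of $\Phi$ over $\{u\in U\mid u\ge p\}$, or $0$ if this set is empty. Then $M$ never increases. Suppose that in the pass of some $l\le l^*$, every query with $u\ge p$ finds $\hat y$ and has $0\le\hat t\le\exp(-\rho\Phi(u))$. Then this pass reduces $M$ to at most $(1-\rho)M$.*

*Proof* Every later upper bound is $\le$ an earlier one, so $M$ does not increase. Let $u'\ge p$ belong to $U$ after the pass, and let $u\ge u'$ belong to $U$ before it. The pair $(l,u)$ is queried. Since $\hat y\not<u'$, some $i$ satisfies
$$u'_i\le\hat y_i\le l^*_i+\hat t(u_i-l^*_i).$$
Hence $\Phi(u')\le\Phi(u)+\ln\hat t\le(1-\rho)\Phi(u)$. □

Set $\varepsilon=8^{-m}$, $b=4^{-m-1}$ and $\sigma=\varepsilon^{3(m+1)}$. We use $B=[0,1]^m$ and consider
$$\begin{aligned}\min\ x\quad\text{s.t.}\quad &\varphi(x):=x_1+x_2+\varepsilon\sum_{i\ge3}x_i\ge1,\\ &\psi(x):=\tfrac3{10}(x_1+x_2)+\frac1b\sum_{i\ge3}x_i\ge1,\\ &x\in[\sigma,1-\sigma]^m.\end{aligned}\tag{LP}$$
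This problem has $2m+2$ inequalities, and each coefficient has $O(m^2)$ bits.

**Theorem 5.2** *For all sufficiently large $m$, every run of BAMOP for (LP) with $\varepsilon=8^{-m}$ has at least*
$$2^{2^{m/2}}=2^{(1/\varepsilon)^{1/6}}$$
*queries in its first three iterations.*

*Proof* All coefficients of $\varphi$ and $\psi$ are positive. So if the segment from $l$ to $u$ contains a feasible point $y$ with $\varphi(y)=1$ or $\psi(y)=1$, then the query finds $y=\hat y$. In particular, the first iteration finds $t_0e$ with $t_0=1/\varphi(e)\in[2/5,1/2]$. Afterwards, $L$ consists of the multiples $t_0e^i$ of the $m$ unit vectors.

*Step 1: the queries of the second iteration.* We claim that every query finds $\hat y$, and that after $k$ passes all found points satisfy $\varphi(y)=1$ and
$$4^{-k-1}e\le y\le(1-\varepsilon^{3(k+1)})e.$$
Consider a query $(l,u)$ in pass $k+1$. Some point $y'\ne u$ found before this pass satisfies $y'\le u$. Since $\varphi(l)\le1/2$ and $1<\varphi(u)\le5/2$, the point $y=l+t(u-l)$ with $\varphi(y)=1$ has $1/4\le t<1$. Thus $y\ge y'/4$. Moreover, $1-t\ge\varepsilon(u_i-y'_i)/3$ for every $i$, and so
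$$1-y_i=1-u_i+(1-t)(u_i-l_i)\ge\varepsilon^3(1-y'_i).$$
As $k+1\le m$, we get $be\le y\le(1-\sigma)e$. Hence $y$ is feasible, and the claim follows by induction.

*Step 2: many lower bounds.* For $x\in[1/3,2/3]$, apply Lemma 5.1 with
$$p=(x,1-x,1,\dots,1),\qquad l^*=(0,0,\tfrac12,\dots,\tfrac12).$$
In the passes of $t_0e^3,\dots,t_0e^m$, the weighted inequality of arithmetic and geometric means gives, for $u\ge p$,
$$1/\hat t\ge u_1+u_2\ge\Big(\frac{u_1}{x}\Big)^{x}\Big(\frac{u_2}{1-x}\Big)^{1-x}\ge\exp(\Phi(u)/3).$$
Initially $M<2$. Hence $M\le\eta:=2(2/3)^{m-2}$ after the second iteration.

For large $m$, the point $p'=p+2\eta(e^1+e^2)$ lies in $B$ and has $\Phi(p')>\eta$. By (2.1), some found point $y$ is strictly below $p'$. Since $y_1+y_2\ge1-m\varepsilon\ge1-\eta$, it satisfies
$$y_1>x-3\eta\quad\text{and}\quad y_2>1-x-3\eta. \tag{5.1}$$

Now let $x\in[1/2,2/3]$. All found points have $y_1+y_2\le1$, so some $l\in L$ satisfies $l\le(x,1-x,0,\dots,0)$. Applying (5.1) to $x-3\eta$ gives a found point with $y_1>x-6\eta$ and $y_2>l_2$. By (2.1), $x-6\eta<l_1\le x$.

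As $x$ was arbitrary, $L$ contains $K\ge1/(36\eta)$ different bounds with
$$l\le(\tfrac23,\tfrac23,0,\dots,0),\qquad l_1\ge\tfrac13,\qquad l_1+l_2\le1. \tag{5.2}$$

*Step 3: the third iteration.* We now choose $l^*=(2/3,2/3,0,\dots,0)$. For $x\in[b/8,b/4]$, define $p$ by
$$p_1=p_2=\tfrac56,\qquad p_3=x,\qquad p_i=\frac{b/2-x}{m-3}\quad(i\ge4).$$
Then $\psi(p)=1$ and $p_i-l^*_i\ge b/(4m)>\varepsilon$ for all $i$.

Let $l$ satisfy (5.2), and let $u\in B$ with $u\ge p$. Let $y=l+t(u-l)$ be the first point of the segment with $\varphi(y)\ge1$ and $\psi(y)\ge1$. One of these inequalities is tight at $y$. The first one holds at the midpoint. The second one becomes tight at the parameter $(1-\psi(l))/(\psi(u)-\psi(l))$. Therefore
$$\frac{b}{2m}\le t\le\max\Big\{\frac12,\frac1{\psi(u)}\Big\}. \tag{5.3}$$

We check that $y$ is feasible. First, $y\ge tp\ge\sigma e$. If $t\le1/2$, then $y\le\frac56e$. Otherwise $\psi(y)=1$, so $y_i\le b$ for $i\ge3$. For $i\le2$, either $y_i\le u_i\le9/10$ or $\psi(u)\ge51/50$. In the latter case, $1-y_i\ge(1-t)/3\ge1/153$. Hence the query finds $y=\hat y$, and $\hat t=t$.

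Let $\mu_i$ be the product of $p_i-l^*_i$ and the $i$-th coefficient of $\psi$. Then $\mu_i\ge1/(4m)$ and $\sum_i\mu_i\le1$. The weighted inequality of means yields
$$\psi(u)=\Big(1-\sum_i\mu_i\Big)+\sum_i\mu_i\frac{u_i-l^*_i}{p_i-l^*_i}\ge\exp\Big(\frac{\Phi(u)}{4m}\Big).$$
Moreover, $\Phi(u)\le m\ln(1/\varepsilon)\le3m^2$. By (5.3), Lemma 5.1 thus applies with $\rho=1/(5m^2)$ to all $K$ passes from (5.2). After the third iteration,
$$M\le M^*:=3m^2\exp\big(-K/(5m^2)\big).$$

No feasible point is strictly below $p$. So $U$ contains a bound $u\ge p$, and this bound satisfies $x\le u_3\le x\exp(M^*)<1$. Hence $u_3$ is the third component of a found point. This holds for every $x\in[b/8,b/4]$, so at least $(\ln2)/M^*$ points have been found. Since $K\ge(3/2)^{m-2}/72$ and $3/2>\sqrt2$, this exceeds $2^{2^{m/2}}$ for large $m$. □

In particular, no bound of the form $(\Delta/\varepsilon)^{\operatorname{poly}(m)}$ holds for BAMOP, even for linear problems. With the test (3.1), the same instances need only $2^{O(m^2)}$ queries.

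## 6 Conclusions

For every fixed $m\ge3$, the worst-case number of subproblems that BAMOP solves in exact arithmetic is a tower of height $\Theta(\log(\Delta/\varepsilon))$. Three objectives are necessary for this behavior by Proposition 3.2. No order of the loops and no choice of $\tau$ avoids it, whereas testing each pair against the current bounds as in (3.1) does.

Our tower-type instances are nonconvex, and our linear instances have a growing number of objectives. The worst case for convex problems with fixed $m$ remains open, as does the question whether a polynomial bound holds for $m=2$. Finally, both lower bounds use that a pass queries all eligible upper bounds. They make no statement about variants that select a single one, such as BAMOPS from [4, Sect. 5.2].
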